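\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Asymptotic Linearity of the Kaplan--Meier Estimator for Stationary NA Random Variables without Covariance Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known strong representation of the Kaplan--Meier estimator for negatively associated (NA) data has a remainder $O((n^{-1}\ln n)^{1/2})$, which is too large to yield a limit law. We assume that the survival and censoring times are two independent, strictly stationary NA sequences with continuous marginals, and prove that the remainder is $o(n^{-1/2})$ almost surely, uniformly on compact intervals below the right endpoint of the observed times. No condition on covariances, densities or moments is needed. This order cannot be improved, and it can fail without stationarity. We obtain the central limit theorem and the exact law of the iterated logarithm at fixed times, and show that the Kaplan--Meier process has a continuous weak limit exactly when the uncensored empirical process has one. For the central limit theorem, the censoring sequence may be stationary ergodic instead of NA.
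\end{abstract}

\section{Introduction}

Negative association goes back to Alam and Saxena (1981) and Joag-Dev and Proschan (1983). It covers independent variables, sampling without replacement and negatively correlated Gaussian variables.

\medskip
\noindent\textbf{Definition} \emph{(Joag-Dev and Proschan, 1983) A family $\{\xi_i\}$ of random variables, or of random vectors, is negatively associated (NA) if
\[
\cov\big(f_1(\xi_i;i\in B_1),\,f_2(\xi_j;j\in B_2)\big)\le 0
\]
for all disjoint finite index sets $B_1,B_2$ and all bounded measurable $f_1,f_2$ that are nondecreasing in every coordinate.}
\medskip

For complete data, the classical limit theorems for sums of a strictly stationary NA sequence require no rate of decay of the covariances. Newman (1984) proved the central limit theorem. Su et al.\ (1997) and Shao (2000) obtained moment inequalities and the weak invariance principle. Shao and Su (1999) proved the law of the iterated logarithm, and Zhang (2001) extended it to random vectors. We ask whether these limit theorems survive right censoring.

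Let $T_i\ge0$ be survival times with a common distribution function $F$, and let $Y_i\ge 0$ be censoring times with a common distribution function $G$. \emph{Throughout the paper, $F$ and $G$ are continuous, and the sequence $\{T_i\}$ is independent of the sequence $\{Y_i\}$.} One observes
\[
X_i\triangleq T_i\wedge Y_i\qquad\text{and}\qquad \delta_i\triangleq I(T_i\le Y_i),\qquad i=1,\dots,n .
\]
Put $S_T\triangleq1-F$, $S_Y\triangleq1-G$ and $\bar L\triangleq S_TS_Y$. The sub-distribution function of the uncensored observations is $F_*(t)\triangleq\int_0^tS_Y\,dF$, and the cumulative hazard function is $H\triangleq-\ln S_T$. We fix $\tau>0$ with $\bar L(\tau)>0$ and write $\|\cdot\|$ for the supremum norm on $[0,\tau]$. An integral $\int_s^t$ is taken over $(s,t]$.

Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered observations and let $\delta_{(k)}$ be the indicator attached to $X_{(k)}$. The estimator of Kaplan and Meier (1958), or K-M estimator, and the cumulative hazard estimator are
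\begin{equation}\label{est}
1-\hat F_n(t)\triangleq\prod_{X_{(k)}\le t}\Big(1-\frac{\delta_{(k)}}{n-k+1}\Big),\qquad
\hat H_n(t)\triangleq\sum_{X_{(k)}\le t}\frac{\delta_{(k)}}{n-k+1}.
\end{equation}
Almost surely $T_i\ne Y_j$ for all $i,j$. Ties within either sequence are allowed, and tied observations receive consecutive ranks in \eqref{est}. Define
\[
\eta_i(t)\triangleq\int_0^{t\wedge X_i}\frac{dF_*}{\bar L^2}-\frac{I(X_i\le t,\ \delta_i=1)}{\bar L(X_i)},\qquad
\bar\eta_n\triangleq\frac1n\sum_{i=1}^n\eta_i ,
\]
and define the remainders $r_{1n}$ and $r_{2n}$ by
\begin{equation}\label{rep}
\hat F_n-F=-S_T\,\bar\eta_n+r_{1n},\qquad \hat H_n-H=-\bar\eta_n+r_{2n}.
\end{equation}

The representation \eqref{rep} is the usual route to limit theorems for these estimators. For independent data, Lo and Singh (1986) bounded the remainders by $O((n^{-1}\ln n)^{3/4})$ a.s., and Major and Rejt\H{o} (1988) improved this to $O(n^{-1}\ln n)$. Cai (1998) treated $\alpha$-mixing data. Cai and Roussas (1998) proved weak convergence of the K-M process for stationary associated or NA survival times, with i.i.d.\ censoring and under conditions on the decay of the covariances. When both sequences are NA and no such condition is imposed, the closest result is that of Wu and Chen (2013), who proved, without assuming stationarity, that
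\begin{equation}\label{wc}
\|r_{1n}\|+\|r_{2n}\|=O((n^{-1}\ln n)^{1/2})\quad a.s.
\end{equation}
Shi et al.\ (2024), whose paper is our starting point, based their analysis of kernel density and hazard estimators on \eqref{wc}. Wu et al.\ (2022) and Li et al.\ (2024) gave strong representations for wider classes of dependent sequences. The bound \eqref{wc}, however, exceeds the order $n^{-1/2}$ of the linear term, so it does not show that this term describes the estimator. The classical proof that it does (Breslow and Crowley, 1974) rests on tightness of the empirical process. To our knowledge, tightness is available for NA sequences only under additional conditions.

To state our results, let $F_n$ and $G_n$ be the unobserved empirical distribution functions of $T_1,\dots,T_n$ and of $Y_1,\dots,Y_n$, and define
\[
\ell_n\triangleq(n^{-1}\ln n)^{1/2},\qquad M_n(t)\triangleq\int_0^t(G_n-G)\,d(F_n-F).
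\]
The process $M_n$ is the degenerate part of a Mann--Whitney statistic that compares the two samples. Dedecker and Sauli\`ere (2016) studied such statistics under a different kind of dependence.

The purpose of this paper is to determine the order of the remainders in \eqref{rep}. We first show that for NA sequences they are determined by $M_n$, up to $O(\ell_n^{3/2})$. Our main theorem is that for strictly stationary NA sequences they are $o(n^{-1/2})$ a.s. The proof does not use tightness. It rests on a one-sided covariance inequality, which makes the second moment of $\sqrt n\,M_n$ contract when the sample size is doubled, up to errors that are automatically summable. Examples show that $o(n^{-1/2})$ is optimal and that stationarity cannot be dropped. We then obtain the central limit theorem and the law of the iterated logarithm for the K-M estimator, with no covariance condition.

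\section{Main results and their proofs}

The letters $C,c$ denote positive constants that may change from line to line and do not depend on $n$. Unless stated otherwise, they depend at most on $\bar L(\tau)$. We write $\TV$ for total variation on $[0,\tau]$, and $x_-$ and $\Delta x$ for the left limits and the jumps of a function $x$. We begin with two known results.

\begin{lemma}[Joag-Dev and Proschan, 1983; Newman, 1984; Shao, 2000]\label{l1}
(a) Let $\xi_1,\dots,\xi_n$ be NA, and let $f_i$ be nondecreasing with $Ef_i(\xi_i)=0$ and $|f_i|\le a_i$. Then
\[
E\Big(\sum_if_i(\xi_i)\Big)^2\le\sum_iEf_i(\xi_i)^2,\qquad
P\Big(\Big|\sum_if_i(\xi_i)\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ia_i^2}\Big).
\]
(b) A union of independent NA families is NA.

\noindent(c) A strictly stationary NA sequence is ergodic.
\end{lemma}

\begin{lemma}[Zhang, 2001]\label{l2}
Let $\{\xi_i\}$ be a strictly stationary NA sequence of centered, square integrable random vectors in $\mathbb R^d$. Let $\Gamma$ be the limiting covariance matrix of $n^{-1/2}\sum_{i\le n}\xi_i$. Then, for every $a\in\mathbb R^d$,
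\[
\limsup_{n\to\infty}\,(2n\ln\ln n)^{-1/2}\sum_{i=1}^na^\top\xi_i=(a^\top\Gamma a)^{1/2}\quad a.s.
\]
\end{lemma}

Lemma~\ref{l2} is a consequence of Zhang's functional law. The case of singular $\Gamma$ reduces to the nonsingular case by adding small independent i.i.d.\ Gaussian vectors.

\begin{remark}\upshape
We shall use three elementary facts. First, Lemma~\ref{l1}(a) at $n$ quantiles and the Borel--Cantelli lemma show that, if $\{T_i\}$ is NA, then a.s.
\begin{equation}\label{gc}
\|F_n-F\|\le C\ell_n\quad\text{for all large }n .
\end{equation}
The same holds for $G_n$ if $\{Y_i\}$ is NA. Second, variances of partial sums are nonnegative. Hence a stationary square integrable sequence with $\cov(\xi_1,\xi_j)\le0$ for all $j\ge2$ satisfies
\begin{equation}\label{summ}
2\sum_{j\ge2}|\cov(\xi_1,\xi_j)|\le\var(\xi_1).
\end{equation}
Third, let $m$ and $x$ be right-continuous, with $m$ monotone, $x$ of bounded variation and $x(0)=0$. Integration by parts gives
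\begin{equation}\label{ibp}
\Big\|\int_0^\cdot m\,dx\Big\|\le3\|m\|\,\|x\| .
\end{equation}
\end{remark}

The next lemma is deterministic. It is a version of the partition argument of Lo and Singh (1986), in which only one of the two functions is required to have small increments.

\begin{lemma}\label{l3}
Let $0<\ell\le1$ and let $\mu$ be a measure on $(0,\tau]$ of mass at most $2$. Let $x,y$ be right-continuous functions of bounded variation without common jumps, with $x(0)=0$. Suppose that $\|y\|\le K\ell$, $\TV(y)\le K$, and
\[
|x(t)-x(s)|\le K\ell\,(\mu(s,t]+\ell)^{1/2},\qquad0\le s<t\le\tau .
\]
Then $\|\int_0^\cdot x\,dy\|+\|\int_0^\cdot y\,dx\|\le CK^2\ell^{3/2}$.
\end{lemma}

Write $\rho\triangleq1/S_T$, $w\triangleq1/S_Y$, $w_n\triangleq1/(1-G_n)$, and
\[
U_i(u)\triangleq\rho(u)I(T_i>u)-1,\qquad V_i(u)\triangleq w(u)I(Y_i>u)-1 .
\]
For fixed $u\le\tau$, these are bounded, centered, nondecreasing functions of $T_i$ and of $Y_i$, respectively. Since
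\begin{equation}\label{dU}
dU_i(u)=I(T_i>u)\,d\rho(u)-\rho(u)\,dI(T_i\le u)
\end{equation}
and $dF_*/\bar L^2=w\,d\rho$, we have a.s.
\begin{equation}\label{eta}
\eta_i(t)=\int_0^{t\wedge Y_i}w\,dU_i=U_i(t)+\int_0^tV_i\,dU_i .
\end{equation}
Replacing $w$ by $w_n$ gives a second linear term,
\[
\tilde\eta_n(t)\triangleq\frac1n\sum_{i=1}^n\int_0^{t\wedge Y_i}w_n\,dU_i .
\]
This amounts to regarding the censoring times as fixed, as in Meier (1975).

\begin{theorem}\label{t1}
Let $\{T_i\}$ be NA. Stationarity is not assumed.

\noindent(i) If $G_n(\tau)\to G(\tau)$ a.s., then
\[
\|\hat F_n-F+S_T\tilde\eta_n\|+\|\hat H_n-H+\tilde\eta_n\|=O((n^{-1}\ln n)^{3/4})\quad a.s.
\]
(ii) If $\{Y_i\}$ is NA, then
\[
\Big\|r_{1n}-S_T\int_0^\cdot\frac{dM_n}{\bar L}\Big\|+\Big\|r_{2n}-\int_0^\cdot\frac{dM_n}{\bar L}\Big\|=O((n^{-1}\ln n)^{3/4})\quad a.s.
\]
\end{theorem}

\begin{theorem}\label{t2}
Let $\{T_i\}$ and $\{Y_i\}$ be strictly stationary NA sequences. Then, for $i=1,2$,
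\[
\sum_{k\ge1}\ \max_{2^{k-1}<n\le2^k}n\|r_{in}\|^2<\infty\quad a.s.
\]
In particular,
\[
\sup_{0\le t\le\tau}|r_{in}(t)|=o(n^{-1/2})\quad a.s.
\]
\end{theorem}

\begin{theorem}\label{t3}
Let $F$ and $G$ be uniform on $[0,1]$, and let $\tau=1/2$.

\noindent(i) For every positive sequence $\varepsilon_n\to0$ there are independent, strictly stationary NA sequences $\{T_i\}$ and $\{Y_i\}$ such that
\[
\limsup_{n\to\infty}\frac{\sqrt n\,\|r_{in}\|}{\varepsilon_n}=\infty\quad a.s.,\qquad i=1,2 .
\]
(ii) There are independent NA sequences $\{T_i\}$ and $\{Y_i\}$, not both stationary, such that $\limsup_n\sqrt n\,\|r_{in}\|>0$ a.s.\ for $i=1,2$.
\end{theorem}

\begin{theorem}\label{t4}
Let $\{T_i\}$ be strictly stationary and NA, and let $\{Y_i\}$ be strictly stationary and ergodic. Then $r_{1n}(t)$ and $r_{2n}(t)$ are $o_P(n^{-1/2})$ for each $t\le\tau$, and the series
\[
\sigma(s,t)\triangleq E\eta_1(s)\eta_1(t)+\sum_{j\ge2}E\big[\eta_1(s)\eta_j(t)+\eta_1(t)\eta_j(s)\big]
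\]
converges absolutely for $s,t\le\tau$. On $[0,\tau]$, the finite-dimensional distributions of $\sqrt n(\hat H_n-H)$ and of $\sqrt n(\hat F_n-F)$ converge to centered normal laws with covariances $\sigma(s,t)$ and $S_T(s)S_T(t)\sigma(s,t)$, respectively.
\end{theorem}

By Lemma~\ref{l1}(c), Theorem~\ref{t4} applies under the conditions of Theorem~\ref{t2}. In that case more is true.

\begin{theorem}\label{t5}
Under the conditions of Theorem~\ref{t2}, the following hold.

\noindent(i) For each $t\le\tau$,
\[
\limsup_{n\to\infty}\ \pm\Big(\frac n{2\ln\ln n}\Big)^{1/2}\big(\hat F_n(t)-F(t)\big)=S_T(t)\,\sigma(t,t)^{1/2}\quad a.s.
\]
The same holds for $\hat H_n(t)-H(t)$, without the factor $S_T(t)$.

\noindent(ii) The process $\sqrt n(\hat F_n-F_n)$ converges weakly in $D[0,\tau]$ to a centered Gaussian process with continuous paths. The K-M process $\sqrt n(\hat F_n-F)$ converges weakly in $D[0,\tau]$ to a continuous process if and only if the uncensored empirical process $\sqrt n(F_n-F)$ does.

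\noindent(iii) Let $\sigma_0^2(t)\triangleq\int_0^tdF_*/\bar L^2$, which is the value of $\sigma(t,t)$ for independent data. Then $\sigma(t,t)\le(1+\sqrt2)^2\sigma_0^2(t)$ for $t\le\tau$.
\end{theorem}

\begin{remark}\upshape
Under the conditions of Theorem~\ref{t2}, both $\hat H_n$ and the empirical distribution function of the $X_i$ are uniformly consistent on $[0,\tau]$. Hence Greenwood's estimator
\[
n\sum_{X_{(k)}\le t}\frac{\delta_{(k)}}{(n-k)(n-k+1)}
\]
converges to $\sigma_0^2(t)$. So if $F(t)>0$, the usual Greenwood interval for $F(t)$, with its width multiplied by $1+\sqrt2$, has at least its nominal asymptotic coverage. We do not claim that this factor is the smallest possible.
\end{remark}

\noindent\emph{Proof of Lemma~\ref{l3}}\quad
Fix $t\in(0,\tau]$. Choose $0=t_0<\dots<t_m=t$ with $m\le3/\ell$ such that every open interval $(t_{j-1},t_j)$ has $\mu$-mass at most $\ell$. Let $x^0$ equal $x(t_{j-1})$ on $[t_{j-1},t_j)$ and $x(t)$ on $[t,\tau]$. Then $|x-x^0|\le2K\ell^{3/2}$ on $[0,t]$. By the Cauchy--Schwarz inequality,
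\[
\TV(x^0)\le K\ell\sum_{j=1}^m(\mu(t_{j-1},t_j]+\ell)^{1/2}\le K\ell(5m)^{1/2}\le4K\ell^{1/2}.
\]
Integrating $\int x^0dy$ by parts, we get
\[
\Big|\int_0^tx\,dy\Big|\le2K\ell^{3/2}\TV(y)+2\|y\|\TV(x^0)\le10K^2\ell^{3/2}.
\]
Finally, $\int_0^ty\,dx=x(t)y(t)-\int_0^tx\,dy$ and $|x(t)y(t)|\le2K^2\ell^2$. \eop

\noindent\emph{Proof of Theorem~\ref{t1}}\quad
(i) Define
\[
A(u)\triangleq\frac1n\sum_{i=1}^nU_i(u)I(Y_i>u),\qquad D(u)\triangleq\frac1n\sum_{i=1}^nU_i(Y_i)I(Y_i\le u),
\]
and $B(u)\triangleq A(u)+D(u)=n^{-1}\sum_iU_i(u\wedge Y_i)$. Then $\tilde\eta_n=\int_0^\cdot w_n\,dB$ and $\TV(B)\le C$. The function $B$ jumps only at the $T_i$, while $D$ and $w_n$ jump only at the $Y_i$.

Condition on $\{Y_i\}$. Every summand above is then a bounded, centered, nondecreasing function of $T_i$, so Lemma~\ref{l1}(a) applies. We use it for $B$ on a grid of $n+1$ points between which $\rho$ increases by at most $C/n$. This controls $\|B\|$, because $B-\rho$ is nonincreasing by \eqref{dU}. We also use it for the increments $D(t)-D(s)$. There are at most $(n+1)^2$ different ones, and each has $n(G_n(t)-G_n(s))$ summands. It follows that, with probability at least $1-Cn^{-2}$,
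\[
\|B\|\le C\ell_n,\qquad|D(t)-D(s)|\le C\ell_n\big(G_n(t)-G_n(s)\big)^{1/2}\quad(0\le s<t\le\tau).
\]
By the Borel--Cantelli lemma and Lemma~\ref{l3}, a.s.\ for all large $n$,
\begin{equation}\label{ABD}
\|A\|+\|B\|\le C\ell_n,\qquad\Big\|\int_0^\cdot D\,dB\Big\|\le C\ell_n^{3/2},\qquad\|w_n\|\le C .
\end{equation}
All $O$-terms in the rest of this proof hold a.s.\ and uniformly on $[0,\tau]$.

Put $Q(u)\triangleq\rho(u)\,n^{-1}\sum_iI(X_i>u)$. Then $Q=1-G_n+A$, so $Q\ge c$ on $[0,\tau]$ for large $n$. By \eqref{dU}, the continuous part of $B$ satisfies $dB^c=Q\,dH$. If $d$ uncensored observations occur at $u$ and $m$ subjects are at risk there, then $1+\Delta B(u)/Q_-(u)=1-d/m$. This is the product of the factors in \eqref{est} at $u$. Therefore
\[
\Lambda_n(t)\triangleq\ln\frac{1-\hat F_n(t)}{S_T(t)}=\int_0^t\frac{dB^c}{Q_-}+\sum_{u\le t}\ln\Big(1+\frac{\Delta B(u)}{Q_-(u)}\Big).
\]
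We have $|\Delta B|\le C\ell_n$, $\sum|\Delta B|\le C$ and $1/Q=w_n-w_n^2A+O(\ell_n^2)$. Expanding the logarithm to second order gives
\[
\Lambda_n(t)=\int_0^tw_n\,dB-\int_0^tw_n^2\,dR+O(\ell_n^2),\qquad
R(t)\triangleq\int_0^tA_-\,dB+\frac12\sum_{u\le t}(\Delta B(u))^2 .
\]
Since $A=B-D$ and $B^2=2\int B_-\,dB+\sum(\Delta B)^2$, we obtain from \eqref{ABD} that
\[
R(t)=\frac12B(t)^2-\int_0^tD\,dB=O(\ell_n^{3/2}).
\]
Hence \eqref{ibp} gives $\Lambda_n=\tilde\eta_n+O(\ell_n^{3/2})$ and $\tilde\eta_n=O(\ell_n)$. Now $\hat F_n-F=-S_T(e^{\Lambda_n}-1)$. Also $\hat H_n-H=-\Lambda_n+O(n^{-1})$, because $n-k+1\ge cn$ whenever $X_{(k)}\le\tau$. This proves (i).

(ii) By \eqref{gc}, part (i) applies and $w_n-w=(G_n-G)w^2+O(\ell_n^2)$. Since $d\bar\eta_n=w\,dB$,
\begin{equation}\label{diff}
\tilde\eta_n-\bar\eta_n=\int_0^\cdot w\,(G_n-G)\,d\bar\eta_n+O(\ell_n^2).
\end{equation}
By \eqref{eta},
\begin{equation}\label{Z}
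\bar\eta_n=-\rho\,(F_n-F)+Z_n,\qquad Z_n(t)\triangleq\frac1n\sum_{i=1}^n\int_0^tV_i\,dU_i .
\end{equation}

Now condition on $\{T_i\}$. By \eqref{dU}, $\int_s^tV_i\,dU_i$ is the difference of two centered nondecreasing functions of $Y_i$. They are bounded by $C(F(t)-F(s))$ and by $CI(s<T_i\le t)$. Let $\mu_n$ be the measure with distribution function $F_n+F$. Lemma~\ref{l1}(a) gives
\begin{equation}\label{subg}
P\big(\sqrt n\,|Z_n(t)-Z_n(s)|>x\ \big|\ \{T_i\}\big)\le4\exp\big(-cx^2/\mu_n(s,t]\big).
\end{equation}
Form a grid from the $T_i\le\tau$ and from $n+1$ further points, including $0$ and $\tau$, between which $F$ increases by at most $1/n$. Moving $t$ to the largest grid point not exceeding it changes $Z_n$ and $F_n+F$ by at most $C/n$. Applying \eqref{subg} to all pairs of grid points, we find that a.s.\ for all large $n$,
\[
|Z_n(t)-Z_n(s)|\le C\ell_n(\mu_n(s,t]+\ell_n)^{1/2},\qquad0\le s<t\le\tau .
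\]
Lemma~\ref{l3} with $x=Z_n$ and $y=G_n-G$, followed by \eqref{ibp}, shows that $Z_n$ contributes $O(\ell_n^{3/2})$ to \eqref{diff}. The other term in \eqref{Z} contributes
\[
-\int_0^\cdot w\rho\,dM_n-\int_0^\cdot w\,(G_n-G)(F_n-F)\,d\rho=-\int_0^\cdot\frac{dM_n}{\bar L}+O(\ell_n^2).
\]
Together with (i), this proves (ii). \eop

Applying \eqref{ibp} with $m=1/\bar L$ and with $m=\bar L$, we deduce from Theorem~\ref{t1}(ii) that, for any two independent NA sequences,
\begin{equation}\label{equiv}
c\|M_n\|-O(\ell_n^{3/2})\le\|r_{in}\|\le C\|M_n\|+O(\ell_n^{3/2})\quad a.s.,\qquad i=1,2 .
\end{equation}

\noindent\emph{Proof of Theorem~\ref{t2}}\quad
By \eqref{equiv}, it suffices to prove the assertion with $M_n$ in place of $r_{in}$. For blocks $\cA,\cB$ of consecutive indices and an interval $J=(s,t]\subset(0,\tau]$, put
\[
\xi_\cA(u)\triangleq\sum_{i\in\cA}\big(I(T_i\le u)-F(u)\big),\qquad\zeta_\cB(u)\triangleq\sum_{j\in\cB}\big(I(Y_j\le u)-G(u)\big),
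\]
\[
\Sigma(\cA,\cB,J)\triangleq\int_J\zeta_\cB\,d\xi_\cA,\qquad\Sigma'(\cA,\cB,J)\triangleq\int_J\xi_\cA\,d\zeta_\cB .
\]
Both integrals are additive in each of their three arguments, and
\[
n^2M_n(t)=\Sigma([1,n],[1,n],(0,t]).
\]
Fix $J$ for the moment. If $|\cA|=2^p$ and $|\cB|=2^q$, then by stationarity and independence the second moments of $\Sigma$ and $\Sigma'$ do not depend on the positions of the blocks. Call them $v(p,q)$ and $v'(p,q)$.

Integration by parts gives $\Sigma+\Sigma'=\xi_\cA(t)\zeta_\cB(t)-\xi_\cA(s)\zeta_\cB(s)$ a.s. Hence, by Lemma~\ref{l1}(a),
\begin{equation}\label{swap}
\big|v(p,q)^{1/2}-v'(p,q)^{1/2}\big|\le2^{(p+q)/2}.
\end{equation}

\emph{Step 1: doubling one block.} Let $\cB,\cB'$ be adjacent blocks of length $2^q$. By negative association,
\[
\gamma(u,u')\triangleq-E\,\zeta_\cB(u)\zeta_{\cB'}(u')\ge0 .
\]
Take the expectation first over $\{Y_i\}$ and then over $\{T_i\}$. This gives
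\begin{align*}
E\,\Sigma(\cA,\cB,J)\Sigma(\cA,\cB',J)&=-E\iint_{J^2}\gamma\,d\xi_\cA\,d\xi_\cA\\
&=4^p\iint_{J^2}\gamma\,dF\,dF-E\sum_{i,j\in\cA}\gamma(T_i,T_j)I(T_i,T_j\in J).
\end{align*}
The last sum is nonnegative, so we may discard it. This is why no information on the joint law of $(T_i,T_j)$ is needed. With $\beta_q\triangleq2^{-q}\iint_{J^2}\gamma\,dF\,dF$, we obtain
\begin{equation}\label{dq}
v(p,q+1)\le2v(p,q)+2^{2p+q+1}\beta_q .
\end{equation}
The nonnegative numbers $s_q\triangleq2^{-q}E(\int_J\zeta_\cB\,dF)^2$ satisfy $s_{q+1}=s_q-\beta_q$. Therefore $\sum_q\beta_q\le s_0\le(\int_JdF)^2$. Exchanging the two sequences, we get numbers $\alpha_p\ge0$ with $\sum_p\alpha_p\le(\int_JdG)^2$ and
\begin{equation}\label{dp}
v'(p+1,q)\le2v'(p,q)+2^{p+2q+1}\alpha_p .
\end{equation}

\emph{Step 2: contraction.} By \eqref{swap}, each of $v(p,q)$ and $v'(p,q)$ is at most $1.1$ times the other plus $11\cdot2^{p+q}$. Apply \eqref{dq}, pass to $v'$, apply \eqref{dp}, and pass back to $v$. Since $4(1.1)^2<5$, the result is
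\[
v(m+1,m+1)\le5v(m,m)+C8^m(\alpha_m+\beta_m)+C4^m .
\]
The factor $5$ is smaller than the factor $8$ that would correspond to $M_n$ being of order $n^{-1/2}$. Define
\[
e_m(J)\triangleq\sum_{j=0}^m(5/8)^{m-j}(\alpha_j+\beta_j),
\]
and let $\mu$ be the measure with distribution function $F+G$. As $v(0,0)\le4$, iteration gives
\begin{equation}\label{diag}
8^{-m}v(m,m)\le C\big(e_m(J)+(5/8)^m\big),\qquad\sum_{m\ge0}e_m(J)\le3\mu(J)^2 .
\end{equation}
For $p\le q$, iterating \eqref{dq} gives
\[
v(p,q)\le2^{2p+q}\Big(8^{-p}v(p,p)+\sum_{p\le j<q}\beta_j\Big).
\]
For $p>q$, use \eqref{dp} in the same way, and apply \eqref{swap} at $(q,q)$ and at $(p,q)$. In both cases, for $p,q\le k$ and $m=p\wedge q$,
\begin{equation}\label{rect}
v(p,q)\le C\,2^{p+q+m}\Big(\sum_{j=m}^ke_j(J)+(5/8)^m\Big).
\end{equation}

\emph{Step 3: the maximum over $n$ and $t$.} Since $\mu$ has no atoms, there are nested partitions $\cD_r$ of $(0,\tau]$ into $2^r$ intervals of equal $\mu$-mass. Put $e_{j,r}\triangleq\sum_{J\in\cD_r}e_j(J)$. By \eqref{diag},
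\begin{equation}\label{ejr}
\sum_{j\ge0}e_{j,r}\le C2^{-r}.
\end{equation}
For $0\le a,b\le k$ and $0\le r\le k/2$, let
\[
\Theta_k(a,b,r)\triangleq8^{-k/2}\max|\Sigma(\cA,\cB,J)| .
\]
Here $\cA$ runs over the $2^a$ dyadic blocks of $[1,2^k]$ of length $2^{k-a}$, $\cB$ runs over the $2^b$ dyadic blocks of length $2^{k-b}$, and $J$ runs over $\cD_r$. Bound the squared maximum by the sum of squares and apply \eqref{rect}. With $d=\max(a,b)$, this gives
\[
E\,\Theta_k(a,b,r)^2\le C2^{-d}\Big(\sum_{j=k-d}^ke_{j,r}+2^r(5/8)^{k-d}\Big)\le C2^{-d}\sum_{j=k-d}^ke_{j,r}+C(0.9)^k ,
\]
because $2^{-d}\le(5/8)^d$ and $5\sqrt2/8<0.9$. Let $\Theta_k$ be the sum of $\Theta_k(a,b,r)$ over all admissible $a,b,r$. By Minkowski's inequality and \eqref{ejr},
\[
\Big(\sum_{k\ge1}E\Theta_k^2\Big)^{1/2}\le C\sum_{a,b,r\ge0}\big((d+1)2^{-d}2^{-r}\big)^{1/2}+C\Big(\sum_{k\ge1}k^6(0.9)^k\Big)^{1/2}<\infty .
\]
Thus $\sum_k\Theta_k^2<\infty$ a.s.

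Let $2^{k-1}<n\le2^k$ and $t\le\tau$. Let $t'$ be the largest endpoint of an interval of $\cD_{\lfloor k/2\rfloor}$ with $t'\le t$. The set $[1,n]$ is a disjoint union of dyadic blocks of different lengths. The interval $(0,t']$ is a disjoint union of at most one interval from each $\cD_r$, $r\le k/2$. Hence
\[
\sqrt n\,|M_n(t')|\le n^{-3/2}8^{k/2}\Theta_k\le3\Theta_k .
\]
Finally, by \eqref{gc},
\[
|M_n(t)-M_n(t')|\le2\|G_n-G\|\big(F(t)-F(t')+\|F_n-F\|\big)=O(\ell_n^2)\quad a.s.,
\]
uniformly in $t$. So $\max_{2^{k-1}<n\le2^k}n\|M_n\|^2\le18\Theta_k^2+O(k^22^{-k})$ a.s., and this is summable in $k$. \eop

\noindent\emph{Proof of Theorem~\ref{t3}}\quad
(i) We make $F_n-F$ and $G_n-G$ oscillate rapidly, in such a way that the second follows the derivative of the first.

\emph{Step 1: the construction.} Choose increasing perfect squares $n_k\ge2^{40k}$, $k\ge1$, with $\varepsilon_{n_k}\le128^{-k}$. Put
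\[
h_k\triangleq8^{-k}n_k^{-1/2},\qquad m_k\triangleq16^kn_k,\qquad J_k\triangleq\big(\tfrac14+2^{-k-2},\ \tfrac14+2^{-k-1}\big].
\]
Fix a smooth function $p\ne0$ with compact support in $(0,1)$ and $|p|,|p'|,|p''|\le1/4$. Divide $J_k$ into $4^{k-1}\sqrt{n_k}$ cells of length $h_k$. On a cell $(t_0,t_0+h_k]$ let
\[
\varphi_k(t)\triangleq h_k\,p\Big(\frac{t-t_0}{h_k}\Big),\qquad\tilde\varphi_k(t)\triangleq h_k\,p'\Big(\frac{t-t_0}{h_k}\Big),
\]
and let both functions vanish outside $J_k$. They are bounded by $h_k/4$, and their derivatives are bounded by $1/4$. With $c_1\triangleq\int p'^2>0$,
\begin{equation}\label{area}
\int_{J_k}\tilde\varphi_k\,d\varphi_k=c_1h_k2^{-k-2}.
\end{equation}

Let $\{N_{ik};i\ge1\}$, $k=0,1,2,\dots$, be independent stationary sequences of jointly Gaussian standard normal variables. For $k\ge1$ the correlation at lag $j\ge1$ is $e^{-j/m_k}$. For $k=0$ it is $-\lambda_j$, where
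\[
\lambda_j\triangleq\sum_{k\ge1}h_k^2e^{-j/m_k}.
\]
The latter sequence exists by diagonal dominance, since $2\sum_j\lambda_j\le2\sum_kh_k^2m_k=2/3$. Let $\Phi$ be the standard normal distribution function and put $\theta_{ik}\triangleq2\Phi(N_{ik})-1$ for $k\ge1$. Define $T_i\in[0,1]$ by
\begin{equation}\label{defT}
T_i+\sum_{k\ge1}\theta_{ik}\varphi_k(T_i)=\Phi(N_{i0}).
\end{equation}
As a function of $T_i$, the left side is an increasing homeomorphism of $[0,1]$ that maps each $J_k$ onto itself. Thus $\{T_i\}$ is well defined and strictly stationary. Given the array $\theta=(\theta_{ik})$,
\[
P(T_i\le t\mid\theta)=t+\sum_k\theta_{ik}\varphi_k(t),
\]
so $T_i$ is uniform. Define $\{Y_i\}$ in the same way from an independent copy of the Gaussian sequences, with $\tilde\varphi_k$ in place of $\varphi_k$.

\emph{Step 2: negative association.} We use the Gaussian interpolation formula, following Joag-Dev et al.\ (1983). For jointly Gaussian vectors $N,N'$ and smooth $g_1,g_2$ with bounded derivatives,
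\[
\cov(g_1(N),g_2(N'))=\int_0^1E_z\sum_{a,b}\cov(N_a,N'_b)\,\partial_ag_1(N)\,\partial_bg_2(N')\,dz .
\]
Here $E_z$ refers to the Gaussian law in which the covariances between $N$ and $N'$ are multiplied by $z$.

First restrict the sum in \eqref{defT} to $k\le K$. Then $T_i$ is a smooth function of $N_{i0},\dots,N_{iK}$. With $d_i=1+\sum_{k\le K}\theta_{ik}\varphi_k'(T_i)\ge3/4$, its partial derivatives satisfy
\[
\partial_0T_i=\Phi'(N_{i0})/d_i>0,\qquad|\partial_kT_i|\le|\varphi_k(T_i)|/d_i .
\]
If $\varphi_k(T_i)\ne0$, then $\Phi(N_{i0})\in[1/4,1/2]$, and so $\Phi'(N_{i0})>1/4$. Hence $|\partial_kT_i|\le h_k\partial_0T_i$ everywhere. Let $f_1,f_2$ be bounded, smooth, nondecreasing functions, with bounded derivatives, of disjoint groups $(T_i;i\in B_1)$ and $(T_j;j\in B_2)$. The integrand in the interpolation formula is
\[
\sum_{i\in B_1,\,j\in B_2}\partial_if_1\,\partial_jf_2\Big(-\lambda_{|i-j|}\,\partial_0T_i\,\partial_0T_j+\sum_{k=1}^Ke^{-|i-j|/m_k}\,\partial_kT_i\,\partial_kT_j\Big)\le0 .
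\]
Therefore $\cov(f_1,f_2)\le0$. This persists as $K\to\infty$, by bounded convergence, and it extends to all bounded nondecreasing functions by the usual approximation. So $\{T_i\}$ is NA, and likewise $\{Y_i\}$.

\emph{Step 3: the size of $M_n$.} Let $n=n_k$ and $\bar\theta\triangleq n^{-1}\sum_{i\le n}\theta_{ik}$. Let $\bar\theta'$ be the corresponding average for $\{Y_i\}$. The variable $\theta_{1k}$ is uniform on $[-1,1]$, and
\[
E|\bar\theta-\theta_{1k}|\le\max_{i\le n}E|N_{ik}-N_{1k}|\le(2n/m_k)^{1/2}=\sqrt2\,4^{-k}.
\]
Hence $P(|\bar\theta|<2^{-k})\le2^{2-k}$, and the same holds for $\bar\theta'$.

Let $F_n^\circ\triangleq F_n-E(F_n\mid\theta)$, and define $G_n^\circ$ similarly. On $J_k$ we have $F_n-F=\bar\theta\varphi_k+F_n^\circ$ and $G_n-G=\bar\theta'\tilde\varphi_k+G_n^\circ$. By \eqref{area} and integration by parts,
\begin{equation}\label{three}
\int_{J_k}dM_n=c_1h_k2^{-k-2}\,\bar\theta\bar\theta'+\int_{J_k}(G_n-G)\,dF_n^\circ-\bar\theta\int_{J_k}\varphi_k\,dG_n^\circ .
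\end{equation}
Given $\theta$, each $T_i$ is a function of $N_{i0}$. By the inequality of Gebelein (1941), square integrable functions of $N_{i0}$ and $N_{j0}$ have correlation at most $\lambda_{|i-j|}$ in absolute value. So for every bounded measurable $f$,
\[
E\Big(\int f\,dF_n^\circ\Big)^2\le\frac2n\int_0^1f(t)^2\,dt,
\]
and the same holds for $G_n^\circ$. Apply this with $f=\varphi_k$, and, conditionally on $\{Y_i\}$, with $f=(G_n-G)I_{J_k}$. Each of the last two terms in \eqref{three} then has second moment at most $n^{-2}$. Their sum exceeds $2^k/n$ in absolute value with probability at most $4^{1-k}$, and $2^k/n\le2^{-19k}n^{-1/2}$. We conclude that, for $k\ge k_0$,
\begin{equation}\label{low}
P\Big(\sqrt{n_k}\,\|M_{n_k}\|\ge\frac{c_1}{16}\,64^{-k}\Big)\ge1-2^{4-k},
\end{equation}
where $k_0$ depends only on $c_1$. Also $\sqrt{n_k}\,\ell_{n_k}^{3/2}\le n_k^{-1/5}\le256^{-k}$ for large $k$. The Borel--Cantelli lemma and \eqref{equiv} now give, a.s.\ for all large $k$,
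\[
\sqrt{n_k}\,\|r_{in_k}\|\ge c\,64^{-k}\ge c\,2^k\varepsilon_{n_k}.
\]

(ii) Fix $k\ge\max(k_0,5)$ in \eqref{low}. The integer $n_k$ could have been chosen arbitrarily large. So there is $c_0>0$ such that, for arbitrarily large $m$, there are two independent NA vectors of length $m$ with uniform marginals and
\[
P(\sqrt m\,\|M_m\|\ge c_0)\ge1/2 .
\]
Concatenate independent pairs of this kind, with lengths $l_j\ge(l_1+\dots+l_{j-1})^4$. By Lemma~\ref{l1}(b), this gives two independent NA sequences.

Let $n=l_1+\dots+l_j$. The process $n^2M_n$ is a sum of $n^2$ terms, each bounded by $2$. Only $O(n^{5/4})$ of them involve an index outside the $j$th block. The second Borel--Cantelli lemma therefore gives $\limsup_n\sqrt n\,\|M_n\|\ge c_0$ a.s., and \eqref{equiv} completes the proof. \eop

\noindent\emph{Proof of Theorem~\ref{t4}}\quad
Write $E_Y$ for the conditional expectation given $\{Y_i\}$.

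\emph{Step 1: the remainder.} By ergodicity, $\|G_n-G\|\to0$ a.s. In view of Theorem~\ref{t1}(i), we must show that $\tilde\eta_n(t)-\bar\eta_n(t)=o_P(n^{-1/2})$. We may work on the event $\{w_n(\tau)\le2w(\tau)\}$, which depends only on $\{Y_i\}$. Put $\psi_n\triangleq w_n-w$ and $s_i\triangleq t\wedge Y_i$. Then $n(\tilde\eta_n(t)-\bar\eta_n(t))$ is the sum of the terms
\[
\int_0^{s_i}\psi_n\,dU_i=\psi_n(s_i)U_i(s_i)-\omega_i,\qquad\omega_i\triangleq\int_0^{s_i}U_i\,d\psi_n .
\]
This identity shows that $|\omega_i|\le C\|\psi_n\|$. Splitting the indices according to the sign of $\psi_n(s_i)$ and using Lemma~\ref{l1}(a), we also get
\[
E_Y\Big(\sum_i\psi_n(s_i)U_i(s_i)\Big)^2\le Cn\|\psi_n\|^2 .
\]

For $j\ge1$ let $c_j(u,u')\triangleq-EU_1(u)U_{1+j}(u')\ge0$. Expand $d\psi_n=dw_n-dw$ and discard the two nonpositive terms. Since $dw_n\le C\,dG_n$ and $dw\le C\,dG$,
\[
E_Y\,\omega_i\omega_{i+j}=-\int_0^{s_i}\!\!\int_0^{s_{i+j}}c_j(u,u')\,d\psi_n(u')\,d\psi_n(u)
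\le C\iint_{[0,\tau]^2}\bar c_j\,dG_n\,dG,
\]
where $\bar c_j(u,u')\triangleq c_j(u,u')+c_j(u',u)$. Let $\Gamma_m\triangleq\sum_{j>m}\bar c_j$. Applying \eqref{summ} to $\{U_i(u)+U_i(u')\}$ shows that $\Gamma_0\le C$, so $\Gamma_m$ decreases to $0$ pointwise. Treating the lags up to $m$ and those beyond $m$ separately, we obtain
\[
nE_Y\big(\tilde\eta_n(t)-\bar\eta_n(t)\big)^2\le C(m+1)\|\psi_n\|^2+C\iint_{[0,\tau]^2}\Gamma_m\,dG_n\,dG .
\]
For fixed $m$, the first term tends to $0$ a.s. The expectation of the second is $C\iint\Gamma_m\,dG\,dG$ for every $n$, and this tends to $0$ as $m\to\infty$. This proves the claim on the remainders.

\emph{Step 2: the linear term.} We apply the blocking argument of Newman (1984) conditionally on $\{Y_i\}$. Let $\chi_i$ be a fixed finite linear combination of variables $\eta_i(t)$ and $U_i(t)$ with $t\le\tau$. Constants in this step may depend on the combination. Since
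\[
\eta_i(t)=w(s_i)U_i(s_i)-\int_0^{s_i}U_i\,dw,
\]
we can write $\chi_i=\chi_i'-\chi_i''$, where $\chi_i'$ and $\chi_i''$ are fixed bounded functions of $(T_i,Y_i)$, nondecreasing in $T_i$ and with conditional mean zero. Put $\chi_i^*\triangleq\chi_i'+\chi_i''$ and $\kappa_{ij}\triangleq-E_Y\chi_i^*\chi_j^*$ for $i\ne j$. Then $\kappa_{ij}\ge0$, and $\sum_{j\ge2}E\kappa_{1j}<\infty$ by \eqref{summ}.

Let $f_1,f_2$ be real functions of disjoint groups $(\chi_i;i\in B_1)$ and $(\chi_j;j\in B_2)$ that are $1$-Lipschitz in each coordinate. For $l=1,2$, the variables $\sum_{i\in B_l}\chi_i^*\pm f_l$ are nondecreasing in the $T_i$. Adding the resulting NA inequalities in pairs gives
\begin{equation}\label{newman}
|\cov(f_1,f_2\mid\{Y_i\})|\le\sum_{i\in B_1,\,j\in B_2}\kappa_{ij}.
\end{equation}
In particular $|E_Y\chi_i\chi_j|\le\kappa_{ij}$. Thus $\sigma_\chi^2\triangleq E\chi_1^2+2\sum_{j\ge2}E\chi_1\chi_j$ converges absolutely, and so does $\sigma(s,t)$, by polarization. For each lag $j$, $E_Y\chi_i\chi_{i+j}$ is a fixed function of $(Y_i,Y_{i+j})$. The ergodic theorem for each lag, together with the summability of $E\kappa_{1j}$, gives
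\[
n^{-1}E_Y\Big(\sum_{i\le n}\chi_i\Big)^2\to\sigma_\chi^2\quad\text{in probability.}
\]

Divide $[1,n]$ into blocks of length $m=\lfloor n^{1/4}\rfloor$, the last one possibly shorter. Let $\pi_n$ be $n^{-1}$ times the sum of $\kappa_{ij}$ over pairs in different blocks. Then
\[
E\pi_n\le2\sum_{j\ge1}\min(1,j/m)\,E\kappa_{1,1+j}\to0 .
\]
Apply \eqref{newman} to sines and cosines, one block at a time. The conditional characteristic function of $n^{-1/2}\sum_{i\le n}\chi_i$ at $z$ then differs by at most $Cz^2\pi_n$ from the product of those of the normalized block sums. These block sums are conditionally centered and bounded by $Cn^{-1/4}$. The sum of their conditional variances is within $\pi_n$ of $n^{-1}E_Y(\sum_i\chi_i)^2$. By Taylor's formula, the product tends in probability to $\exp(-z^2\sigma_\chi^2/2)$. Taking expectations, we see that $n^{-1/2}\sum_{i\le n}\chi_i$ converges in law to $N(0,\sigma_\chi^2)$. The Cram\'er--Wold device and \eqref{rep} complete the proof. \eop

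\noindent\emph{Proof of Theorem~\ref{t5}}\quad
(i) Let $\phi(x)\triangleq\sigma_0^2(x\wedge t)$ and $I_i\triangleq I(T_i\le t\wedge Y_i)$. Then $\eta_i(t)=\eta_i'-\eta_i''$, where
\[
\eta_i'\triangleq\phi(T_i)-\frac{I_i}{\bar L(t)},\qquad
\eta_i''\triangleq\big(\phi(T_i)-\phi(Y_i)\big)^+-I_i\Big(\frac1{\bar L(t)}-\frac1{\bar L(T_i\wedge t)}\Big).
\]
Both variables are bounded, nondecreasing in $T_i$ and nonincreasing in $Y_i$. The family $\{T_i\}\cup\{-Y_i\}$ is NA by Lemma~\ref{l1}(b). So the vectors $(\eta_i',\eta_i'')$ form a strictly stationary NA sequence. Apply Lemma~\ref{l2} to the centered vectors with $a=\pm(1,-1)^\top$, and then use \eqref{rep} and Theorem~\ref{t2}.

(ii) By \eqref{rep} and \eqref{Z},
\[
\hat F_n-F_n=-S_TZ_n+r_{1n},
\]
and $\sqrt n\,\|r_{1n}\|\to0$ a.s.\ by Theorem~\ref{t2}. Step 2 of the proof of Theorem~\ref{t4} shows that the finite-dimensional distributions of $\sqrt nZ_n$ and of $\sqrt n(F_n-F)$ have centered normal limits.

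Given $\{T_i\}$, the process $\sqrt nZ_n$ is sub-Gaussian for a constant multiple of the semimetric $d_n(s,t)\triangleq\mu_n(s,t]^{1/2}$, by \eqref{subg}. For $\varepsilon\le1$, the interval $[0,\tau]$ is covered by $C\varepsilon^{-2}$ balls of $d_n$-radius $\varepsilon$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives, for $\varepsilon\le1/2$,
\[
E\sup_{d_n(s,t)\le\varepsilon}\sqrt n\,|Z_n(t)-Z_n(s)|\le C\varepsilon\,(\ln(1/\varepsilon))^{1/2}.
\]
Once $\|F_n-F\|\le\varepsilon^2/4$, the inequality $|F(t)-F(s)|\le\varepsilon^2/4$ implies $d_n(s,t)\le\varepsilon$. Hence $\sqrt nZ_n$ is asymptotically uniformly equicontinuous in probability, and the first assertion follows.

The processes $\sqrt n(\hat F_n-F)$ and $\sqrt n(F_n-F)$ both have convergent finite-dimensional distributions. By the first assertion, one of them is asymptotically equicontinuous if and only if the other is. This gives the second assertion.

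(iii) By \eqref{dU} and \eqref{eta}, $\eta_i(t)=U_i(t)+a_i-b_i$, where
\[
a_i\triangleq\int_0^{t\wedge T_i}V_i\,d\rho,\qquad b_i\triangleq\rho(T_i)V_i(T_i)I(T_i\le t).
\]
Given $\{T_i\}$, both $a_i$ and $b_i$ are centered nondecreasing functions of $Y_i$. So they are orthogonal to every $U_j(t)$, and Lemma~\ref{l1}(a) gives
\[
\sigma(t,t)\le EU_1(t)^2+\big((Ea_1^2)^{1/2}+(Eb_1^2)^{1/2}\big)^2 .
\]
We have $EU_1(t)^2=\int_0^td\rho$ and $EV_1(u)V_1(u')=w(u\wedge u')-1$. Therefore
\[
Eb_1^2=\int_0^t(w-1)\,d\rho,\qquad Ea_1^2=2\int_0^t(w(u)-1)\ln\frac{\rho(t)}{\rho(u)}\,d\rho(u).
\]
Write $w(u)-1=\int_0^udw$, change the order of integration, and use $\int_x^y\ln(y/z)\,dz\le y-x$ for $0<x\le y$. This gives $Ea_1^2\le2Eb_1^2$. Since $\sigma_0^2(t)=\int_0^tw\,d\rho$, we conclude that
\[
\sigma(t,t)\le\int_0^td\rho+(1+\sqrt2)^2\int_0^t(w-1)\,d\rho\le(1+\sqrt2)^2\sigma_0^2(t).
\]
\eop

\end{document}
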